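# Scheduling jobs that heat up and cool down is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambers, Pendavingh, Spieksma and Swennenhuis studied preemptive scheduling of jobs that heat up on the machine, cool down off it, and must not overheat. They minimized the sum of completion times by linear programming, and asked whether a linear program is needed. We show that their problem contains all of linear programming, already on one machine, without weights, and with one heating rate and one cooling rate for all jobs. Every linear program written with $\ell$ binary digits reduces to exactly solving an instance with $O(\ell)$ jobs. The two rates depend on the linear program, and the numbers in the instance have $O(\ell)$ bits. Consequently, an exact algorithm using $O(n^\gamma)$ arithmetic operations on $n$ jobs, for some $\gamma>1$, would solve every linear program with $O(\ell^\gamma)$ operations. Moreover, the decision problem is P-complete, and every nonempty rational polytope is affinely isomorphic to the set of sorted optimal completion time vectors of some instance.

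## 1 Introduction

On a single machine, the sum of completion times is minimized by sorting the jobs. Lambers, Pendavingh, Spieksma and Swennenhuis [11] added one feature to this problem. Each job has a temperature, which grows linearly while the job runs, falls linearly while it waits, and has to stay below a threshold. They proved that it is still optimal to complete the jobs from shortest to longest. To decide *when* the jobs complete, however, they solve a linear program. The first of their open questions is whether a combinatorial algorithm can take its place.

We show that an algorithm for this timing problem is a general linear programming algorithm, with the same exponent in its operation count. Thus a fast special-purpose method exists only if there is an equally fast method for all linear programs.

### 1.1 Motivation

There are good reasons to expect a simple rule. An instance is only a list of processing times and two rates. It has no release dates, deadlines, weights or precedence constraints, and the completion order is known. It contains no graph or matrix in which a system of inequalities could visibly be stored.

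The meaning of the question has also shifted. A strongly polynomial algorithm for general linear programming was announced by OpenAI in 2026; see [15] for an account and a subsequent bound. By [11], any such algorithm solves the scheduling problem in strongly polynomial time. What is left to decide is whether the scheduling problem is *easier* than linear programming, say solvable in $O(n\log n)$ or $O(n^2)$ operations by a rule of its own. A polynomial reduction says little about this, so we give one with a linear number of jobs.

### 1.2 Related Literature

The model of [11] comes from the intermittent travelling salesman problem of Pham, Leyman and De Causmaecker [12]. Its temperature constraint is the burst-and-rate constraint of Cruz [3]. Without the burst, one obtains malleable jobs with a cap on their speed. For such jobs, Wu and Loiseau [14] characterize which deadlines can be met, and Damerius, Kling and Schneider [4] approximate the sum of completion times. Beaumont et al. [1] treat the weighted objective. Our Lemma 1 is a deadline criterion of this kind, proved by a flow argument in the style of Horn [9].

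Several special linear programs are known to be as hard as the general one. Itai [10] showed this for two-commodity flow, and Ding, Kyng and Zhang [6] made that reduction nearly linear. De Loera and Onn [5] proved that every rational polytope is a 3-way transportation polytope. Průša and Werner [13] proved a similar result for the local marginal polytope. We take the form of our theorem from these papers, as well as the standard digit-by-digit removal of large coefficients in Lemma 2.

In those problems, the input contains a network or table that can hold the constraint matrix. Here we store it in the relation between two orders of the long jobs: the order in which they must start, and the order in which they finish. We are not aware of an earlier hardness result for the problem solved in [11].

## 2 Problem Statement

An instance of $Q1^{sum}$ consists of rational processing times $p_1,\dots,p_n>0$ and rational rates $\alpha<0<\beta$. A schedule gives each job a nonnegative load at each time, and the loads sum to at most 1. Let $W_j(t)$ be the integral of the load of job $j$ over $[0,t]$. The job completes at the first time $C_j$ with $W_j(C_j)=p_j$.

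The temperature of a job starts at 0 and changes at rate $\alpha+(\beta-\alpha)\cdot\text{load}$, except that it cannot drop below 0. We only consider schedules in which no temperature exceeds 1. The *value* of a schedule is $\sum_j C_j$, and we wish to minimize it. Fractional loads stand for rapid alternation between jobs: by [11, Theorem 1], restricting to loads 0 and 1 gives the same infimum. The *profile* of a schedule is the vector of its completion times in nondecreasing order.

Let $M\xi\le c$ be a system of inequalities in $\xi\in\mathbb R^d$, with integer data and with no zero row or column in $M$. Its *size* $\ell$ is the total number of binary digits of the nonzero entries of $M$ and $c$. Put
$$Q=\{\xi\in[-2^\ell,2^\ell]^d: M\xi\le c\}.$$
Every subdeterminant of $(M\mid c)$ has absolute value at most $2^\ell$. By Cramer's rule, $Q$ is therefore nonempty whenever the system is solvable, and $Q$ is the entire solution set whenever that set is bounded.

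**Theorem 1.** *From a system of size $\ell$ one can compute an instance of $Q1^{sum}$ with $O(\ell)$ jobs, and a number $K$, with the following properties.*

1. *Every schedule has value at least $K$.*
2. *The set of profiles of schedules of value $K$ is affinely isomorphic to $Q$. Each coordinate of $\xi$ is an affine function of a single entry of the profile.*

*All numbers have $O(\ell)$ bits. The computation takes $O(\ell\log\ell)$ arithmetic operations, and it can also be carried out in logarithmic space.*

Comparisons count as arithmetic operations, and the size of a linear program includes the digits of its objective.

**Corollary 1.**

- *(a) Every nonempty rational polytope is affinely isomorphic to the set of optimal profiles of an instance of $Q1^{sum}$.*
- *(b) If exact optimal completion times for every $n$-job instance can be found with $O(n^\gamma)$ arithmetic operations, where $\gamma>1$, then every linear program of size $\ell$ can be solved exactly with $O(\ell^\gamma)$ arithmetic operations. Likewise, $O(n\log n)$ gives $O(\ell\log\ell)$.*
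- *(c) Deciding whether an instance of $Q1^{sum}$ has a schedule of value at most a given number is P-complete under logspace reductions.*

Section 3 describes the achievable profiles and puts the system in a normal form. Section 4 turns a combinatorial object, called a layout, into an instance. Section 5 constructs a layout of linear size.

### 2.1 An example

Take the rates $\alpha=-\frac13$ and $\beta=1$ from the example in [11], now with four jobs of length 2. A natural rule completes the first job as early as possible, then the second as early as is still possible, and so on. It gives the profile $(5,5,6,11)$, of value 27. The optimal value is $25\frac12$, attained by $(5,5\frac12,7,8)$. Delaying the middle jobs lets the last job start early and use the waiting time to cool. We verify these numbers in Section 3.1.

## 3 Preparatory Insights

Put $b=1/(\beta-\alpha)$ and $\kappa=(\beta-\alpha)/(-\alpha)$. Any $b>0$ and $\kappa>1$ arise in this way, from $\alpha=-1/(\kappa b)$ and $\beta=(\kappa-1)/(\kappa b)$. The temperature of job $j$ at time $t$ equals
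$$\frac1b\max_{0\le s\le t}\Big(W_j(t)-W_j(s)-\frac{t-s}{\kappa}\Big).$$
So a job avoids overheating exactly when it receives at most $b+x/\kappa$ work in every interval of length $x$.

Number the jobs so that $p_1\le\dots\le p_n$, write $x^+=\max\{x,0\}$, and define
$$q_j=\kappa(p_j-b)^+,\qquad S_j=C_j-q_j,\qquad P_i=\kappa(p_1+\dots+p_i).$$
A job with $p_j>b$ must start by time $S_j$ in order to complete at time $C_j$.

**Lemma 1.** *Every profile $C$ satisfies*
$$S_i\ge0\quad\text{and}\quad \kappa C_i-\sum_{j>i}(C_i-S_j)^+\ge P_i\qquad(i=1,\dots,n).\tag{1}$$
*Conversely, if a nondecreasing vector $C$ satisfies (1), then some schedule completes each job $j$ by time $C_j$.*

*Proof.* Let $F(x)=b+x/\kappa$ for $x>0$, and $F(x)=0$ otherwise. We first show that positive deadlines $C_j$, in any order, can be met if and only if
$$\sum_j\big(p_j-F(C_j-t)\big)^+\le t\qquad\text{for all }t\ge0.\tag{2}$$
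The condition is necessary, because job $j$ receives at most $F(C_j-t)$ work between time $t$ and its deadline.

For sufficiency, cut the time axis at the deadlines. Split job $j$ into a fast part of volume $\min\{p_j,b\}$ and a slow part of volume $(p_j-b)^+$. Form a network with the following arcs:

- from the source to each part, with the volume of the part as capacity;
- from each part to each interval before its deadline, with infinite capacity for a fast part, and $1/\kappa$ times the length of the interval for a slow part;
- from each interval to the sink, with the length of the interval as capacity.

Consider a cut whose source side contains intervals of total length $t$. If $C_j>t$, then intervals of total length at least $C_j-t$ lie before $C_j$ and on the sink side. The two parts of job $j$ therefore contribute at least $\min\{p_j,F(C_j-t)\}$ to the cut. By (2), the cut has capacity at least $\sum_jp_j$, so there is a flow of this value. Process each part at constant load within each interval, as the flow prescribes. Slow parts then have load at most $1/\kappa$, and fast parts have volume at most $b$. Hence no job overheats.

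Since $F$ is nondecreasing and $x^+$ is convex, giving the smaller of two deadlines to the shorter job does not increase the left side of (2). This recovers the ordering theorem of [11], and shows that every profile satisfies (2).

Finally, let $C$ be nondecreasing. The left side of (2) is convex between consecutive deadlines, jumps upward at deadlines, and is constant after $C_n$. So it suffices to check $t=0$ and $t=C_1,\dots,C_n$. After multiplication by $\kappa$, these checks are (1). Among equal deadlines, the last index gives the check and implies the inequalities of the others. ∎

Our second lemma does not involve scheduling. We write $\mathbf 1$ for the all-ones vector.

**Lemma 2.** *The polytope $Q$ is affinely isomorphic to $\{x\in[0,1]^k:Ax=a\}$, where $k=O(\ell)$ and:*

- *$A$ is a 0/1 matrix with no zero row and exactly three ones in each column;*
- *$0\le a\le A\mathbf 1$, and $(2d+4)a$ is integral.*

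*Each coordinate of $\xi$ is an affine function of one coordinate of $x$.*

*Proof.* Put $\zeta=2^{-\ell}\xi$ and add two variables $\zeta',\zeta''$. Then $Q$ is described by
$$\pm\zeta_i\le1,\qquad \zeta''=1,\qquad 2^\ell\zeta'-\zeta''=0,\qquad M\zeta-c\zeta'\le0.$$
Let $U=d+2$, and confine these and all further variables to $[-U,U]$.

Take a linear form $\Phi$ from the last two groups, with coefficients of at most $s$ digits. Write $\Phi=\sum_{i<s}2^i\Phi_i$ according to the signed binary digits, so that each $\Phi_i$ has coefficients in $\{0,\pm1\}$. Introduce variables with
$$w_0=0,\qquad w_{i+1}+w_{i+1}=w_i+\Phi_i.$$
Then $|w_i|\le U$ holds automatically, and $w_s=2^{-s}\Phi$. Replace $\Phi$ by $w_s$. Each remaining inequality reads $\pm w\le c_0$ with $c_0\in\{0,1\}$. Replace it by $w'=\pm w+U-c_0$, with a new variable $w'$. We now have only equations, with $O(\ell)$ terms in total. Each says that a signed sum of variables equals an integer in $[-U,U]$.

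Replace a variable $w$ that occurs $s$ times by $x_1,\dots,x_{2s}\in[0,1]$, with the $2s$ rows
$$x_1+x_2=1,\quad x_2+x_3=1,\quad\dots,\quad x_{2s}+x_1=1.$$
The odd-numbered variables stand for $(U+w)/2U$, and the even-numbered ones for $(U-w)/2U$. List each old equation together with its negative. For the $i$-th occurrence of $w$, use $x_{2i-1}$ in the version where its sign is plus, and $x_{2i}$ in the other version. An equation with $s'$ terms and right side $c_0$ thus becomes two 0/1 rows with right sides $(s'U\pm c_0)/2U\in[0,s']$. Every new variable lies in exactly three rows. ∎

### 3.1 The example continued

Here $\kappa=4$, $b=\frac34$, $q_j=5$ and $P_i=8i$. Both vectors in Section 2.1 satisfy (1). Once $C_1=C_2=5$, (1) forces $C_3\ge6$, and $C_3=6$ forces $C_4\ge11$. Moreover, (1) implies
$$C_1\ge5,\qquad 2C_2+C_3+C_4\ge26,\qquad 3C_3+C_4\ge29,\qquad 4C_4\ge32.$$
Adding these with multipliers $1,\frac12,\frac16,\frac1{12}$ gives $\sum_jC_j\ge25\frac12$. Our lower bound $K$ is obtained in the same way. The work lies in arranging that equality holds on a copy of $Q$.

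## 4 From layouts to instances

Our instances have *short* jobs $i=1,\dots,h$, which cannot overheat, and *long* jobs $j=1,\dots,L$. A layout records where the start times of the long jobs lie among the completion times of the short jobs.

A *layout* consists of an integer $g\ge1$, numbers $\theta_1,\dots,\theta_h\in(0,1)$, and a partition of the long jobs into a sequence of possibly empty sets
$$G_0,\ \Pi_1,\ G_1,\ \Pi_2,\ \dots,\ \Pi_h,\ G_h.$$
The jobs of the *window* $G_i$ are meant to start between the completions of short jobs $i$ and $i+1$. The jobs of $\Pi_i$, called the *pins* of $i$, are meant to start exactly when $i$ completes.

Put $\kappa=g+L$. Let $\theta_{ij}=1$ if $j$ lies in a set before $\Pi_i$, let $\theta_{ij}=\theta_i$ if $j\in\Pi_i$, and let $\theta_{ij}=0$ otherwise. Define
$$D_i=\kappa-|\{j:\theta_{ij}=1\}|,\qquad y_i=\frac1{D_i-\theta_i|\Pi_i|},$$
$$e_j=1-\sum_i\theta_{ij}y_i,\qquad \mu_j=\frac{e_1+\dots+e_j}{g+j},\qquad\mu_0=0.$$
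We call $y_i$ the *weight* of short job $i$, and $e_j$ the *height* of long job $j$. Informally, $e_j$ is the net cost of delaying job $j$ by one unit, given that the short jobs after its start can then finish sooner. All jobs in a window have the same height. It is 1 for $G_h$, and it drops by $y_i$ from $G_i$ to $G_{i-1}$. Pins lie in between.

A *standard system* consists of equations in nonnegative variables $x_0,\dots,x_V$, subject to the following requirements. Each row sets a nonempty sum of distinct variables equal to a number between 0 and the number of its terms. Each variable occurs, one of the rows is $x_0=0$, and all solutions lie in the unit cube. Rows may repeat.

A layout *represents* a standard system if the following hold.

- **(L1)** In the order $1,\dots,L$, the long jobs form a sequence $J_0,f_0,J_1,f_1,\dots,J_V,f_V$, followed by a *tail*. Each $J_v$ is a nonempty *block* of jobs, and each $f_v$ is a single job, called a *separator*. All pins are in the tail.
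- **(L2)** We have $\mu_j=\mu_{j-1}$ if $j$ is a separator, and $\mu_j>\mu_{j-1}$ otherwise.
- **(L3)** A *copy* of a row is a set consisting of one job from $J_v$ for each variable $x_v$ in the row. Call $G_i$ an *upper* window if one of $\Pi_1,\dots,\Pi_i$ is nonempty. Each upper window is partitioned into copies of rows and tail jobs. For each row, some window $G_i$ with $\Pi_i,\Pi_{i+1}\ne\emptyset$ consists of exactly one copy of that row.

**Lemma 3.** *If a layout represents a standard system, then there are an instance with $h+L$ jobs and a number $K$ such that every schedule has value at least $K$, and the profiles of value $K$ form a set affinely isomorphic to the solution set of the system. Each $x_v$ differs from one entry of the profile by a constant.*

*Proof.* We use $C_i,P_i$ for the short jobs and $C'_j,P'_j,S_j,q_j$ for the long jobs.

**The instance.** For an upper window $G_i$, let $\bar a_i$ be the sum of the right sides of its copies. For other windows, let $\bar a_i=0$. Then $0\le\bar a_i\le|G_i|$. Define reference times
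$$\tau_0=0,\qquad\tau_i=\tau_{i-1}+\frac{6\kappa^2i}{D_i},\qquad\tau=\tau_h+3\kappa.$$
Consecutive $\tau_i$ differ by at least $6\kappa$. Let $\sigma_j=\tau_i$ if $j\in\Pi_i$, or if $j\in G_i$ and $G_i$ is upper. Let $\sigma_j=\tau_i+2\kappa$ if $j\in G_i$ and $G_i$ is not upper. The lengths of the short jobs are defined through
$$P_i=D_i\tau_i+\sum_{j:\theta_{ij}=1}\sigma_j-\sum_{l\ge i}\bar a_l.$$
We have $P_1-6\kappa^2\in[-\kappa,2\kappa^2]$, and for $i\ge2$,
$$P_i-P_{i-1}-6\kappa^2i=\sum_{j\in G_{i-1}}(\sigma_j-\tau_{i-1})+\bar a_{i-1}\in[0,2\kappa^2].$$
So these lengths are positive and increasing. They are at most $P_h/\kappa\le\tau$.

Take $b=3\kappa\tau$, which together with $\kappa$ fixes the rates. Let $\lambda_j=\kappa^2$ if $j$ is a separator, and $\lambda_j=0$ otherwise, including for $j=0$. Put
$$c_0=\frac{P_h-\sum_j\sigma_j}{g},\qquad c_j=c_{j-1}+\frac{\kappa b+\lambda_j-\lambda_{j-1}}{g+j-1},\qquad q_j=c_j-\sigma_j.$$
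Long job $j$ gets length $b+q_j/\kappa$. We have $c_0\ge-\kappa\tau$ and $c_j-c_{j-1}\ge b-\kappa\ge\kappa\tau+3\tau$. Since $0\le\sigma_j\le\tau$, the $q_j$ are positive and increasing. Thus the short jobs followed by the long jobs are in order of length.

**The lower bound.** Define the affine functions
$$s_i=\kappa C_i-\sum_j\theta_{ij}(C_i-S_j)-P_i,\qquad s'_j=(g+j)C'_j+\sum_{l>j}S_l-P'_j.$$
Since $\theta x\le x^+$ for $\theta\in[0,1]$, all of them are nonnegative when (1) holds. Consider
$$\sum_iy_is_i+\sum_j(\mu_j-\mu_{j-1})s'_j.\tag{3}$$
The coefficient of $C_i$ in (3) is 1. Since $S_j=C'_j-q_j$, the coefficient of $C'_j$ is
$$\sum_i\theta_{ij}y_i+(g+j)(\mu_j-\mu_{j-1})+\mu_{j-1}=(1-e_j)+e_j=1.$$
So (3) equals the sum of all completion times minus a constant, and we take this constant as $K$. By (L2), every profile has value at least $K$. Equality holds exactly when
$$s_i=0\text{ for all }i,\qquad s'_j=0\text{ for all non-separators }j.\tag{4}$$

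**Solving (4).** Write $C_i=\tau_i+\Delta_i$ and $C'_j=c_j+\delta_j$, so that $S_j=\sigma_j+\delta_j$. At $\delta=0$ we have
$$s'_j-s'_{j-1}=(g+j-1)(c_j-c_{j-1})-\kappa b=\lambda_j-\lambda_{j-1},$$
where $s'_0=0$ by the choice of $c_0$. Hence $s'_j=\lambda_j+(g+j)\delta_j+\sum_{l>j}\delta_l$ in general. Change variables to
$$u_j=-\frac1{g+j}\sum_{l>j}\delta_l\qquad(j=0,\dots,L).$$
Then $u_L=0$, and
$$\delta_j=(g+j)u_j-(g+j-1)u_{j-1},\qquad s'_j=\lambda_j+(g+j)(g+j-1)(u_j-u_{j-1}).\tag{5}$$
For a non-separator, $s'_j=0$ therefore means $u_{j-1}=u_j=\delta_j$. So the second half of (4) says that $\delta$ has a common value $x_v$ on each block $J_v$, vanishes on the tail, and is given by (5) on the separators. The numbers $x_0,\dots,x_V$ are free parameters, and $\sum_j\delta_j=-gx_0$.

Next, $s_i=\Delta_i/y_i+\sum_j\theta_{ij}\delta_j+\sum_{l\ge i}\bar a_l$. Write $\delta(G)=\sum_{j\in G}\delta_j$. As $\delta$ vanishes on pins, $s_i=0$ becomes
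$$\Delta_i=y_i\Big(gx_0+\sum_{l\ge i}\big(\delta(G_l)-\bar a_l\big)\Big).\tag{6}$$
Thus the solutions of (4) are the values of an injective affine map $x\mapsto C(x)$. It remains to show that $C(x)$ is a profile if and only if $x$ solves the system.

**A profile gives a solution.** Suppose that $C(x)$ is a profile. Comparing $s_i=0$ with (1) gives
$$\theta_{ij}(C_i-S_j)=(C_i-S_j)^+\qquad\text{for all }i,j.\tag{7}$$
If $j\in\Pi_i$, then $0<\theta_{ij}<1$. So $C_i=S_j=\tau_i$, that is, $\Delta_i=0$.

Take a row, and the window $G_i$ that (L3) provides for it. Then $\Delta_i=\Delta_{i+1}=0$, so (6) gives $\delta(G_i)=\bar a_i$. This is the equation of the row. For $j\in G_i$, (7) also gives $S_j\ge C_i$, that is, $\delta_j\ge0$. Every variable occurs in a row, so $x\ge0$.

**A solution gives a profile.** Suppose that $x$ solves the system. Then all $u_j$ lie in $[0,1]$, so (5) gives $|\delta_j|\le\kappa$ and $s'_j\ge0$. Also $x_0=0$, and $\delta(G_l)=\bar a_l$ for upper windows. By (6), $\Delta_i=0$ if $G_i$ is upper. Otherwise $y_i=1/D_i$, and the sum in (6) involves at most $D_i$ jobs, so $|\Delta_i|\le\kappa$.

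It follows that $0<C_1<\dots<C_h\le\tau<C'_1<\dots<C'_L$. With $C_0=0$ and $C_{h+1}=\tau$, the start times lie where the layout puts them:

- if $j\in\Pi_i$, then $S_j=\tau_i=C_i$;
- if $j\in G_i$ and $G_i$ is upper, then $S_j\in[\tau_i,\tau_i+1]\subseteq[C_i,C_{i+1}]$;
- if $j\in G_i$ and $G_i$ is not upper, then $S_j\in[\tau_i+\kappa,\tau_i+3\kappa]\subseteq[C_i,C_{i+1}]$.

So (7) holds, and $0\le S_l\le C'_j$ for all $l,j$. The inequalities (1) thus reduce to $s_i\ge0$ and $s'_j\ge0$, which hold. By Lemma 1, some schedule meets the deadlines $C(x)$. They sum to the lower bound $K$, so they are its completion times. ∎

## 5 A layout of linear size

The difficult requirement is (L2), which asks for an exact identity between sums of fractions at every separator. We cannot afford to clear their denominators. Instead, we represent each variable four times, so that the four identities it causes are linearly dependent. The remaining discrepancies can then be removed by placing redundant copies of rows at suitable heights.

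**Lemma 4.** *Let $A$ and $a$ be as in Lemma 2. There is a standard system whose solution set is affinely isomorphic to $\{x\in[0,1]^k:Ax=a\}$ by a coordinate projection, and which is represented by a layout with $h+L+g=O(k)$.*

*Proof.* **The system.** We use a variable $x_0$ and four vectors $x^0,x^1,x^2,x^3$ of length $k$. Coordinate $i$ of $x^z$ is variable number $v=zk+i$. The rows are:

- the *main rows* $Ax^z=a$ for $z\in\{0,3\}$, and $Ax^z=A\mathbf1-a$ for $z\in\{1,2\}$;
- the *ties* $x^z_i+x^{z'}_i=1$ for all $i$, all $z\in\{0,3\}$ and all $z'\in\{1,2\}$;
- the row $x_0=0$, listed 20 times.

The nonnegative solutions are $(0,x,\mathbf1-x,\mathbf1-x,x)$ with $x\in[0,1]^k$ and $Ax=a$. Each variable other than $x_0$ lies in three main rows and two ties. Every row gets ten copies in the layout. For $v\ge1$, the block $J_v$ consists of the 50 jobs that these copies require.

Let $N=C_*k$, where $C_*$ is a sufficiently large absolute integer constant. Below, $o(1)$ denotes a quantity that tends to 0 as $C_*\to\infty$, uniformly in $k$. Until $C_*$ is fixed, the constants in $O(\cdot)$ do not depend on it. Put
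$$\kappa=4N,\qquad B=\lceil N^{1/5}\rceil,\qquad\omega=\frac1{16B^2}.$$
We build the layout from left to right, in three parts. The *room* is $\kappa$ minus the number of long jobs placed so far. Thus $D_i$ is the room when short job $i$ is reached.

**First part: the separators.** Place $f_0$. For $v=zk+i=1,\dots,4k$ in turn, do the following:

1. place *padding jobs* until the room is $(4-z)(N-i)$;
2. place $4-z$ short jobs without pins;
3. place $f_v$.

The prescribed rooms decrease strictly when $N>4k$, so this is possible. It uses $3N-3k$ padding jobs. The block $J_0$ consists of these jobs, followed by the 200 jobs in copies of the rows $x_0=0$. End the part with one more short job without pins.

Let $\varphi_v$ be the height of $f_v$, and let $\varphi$ be the height of the window after this last short job. Then
$$\varphi_{zk+i}-\varphi_{zk+i-1}=\frac1{N-i},\qquad\varphi_{4k}<\varphi=\varphi_0+O(k/N).\tag{8}$$
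In particular, the increments do not depend on $z$.

**Second part: the ruler.** The *coarse marks* are the integers $1,\dots,B^2$. The *fine marks* are the numbers
$$m(s,t)=B^2+2(sB+t)+tB^{-s}\qquad(s=1,\dots,8,\ \ t=0,\dots,B-1).$$
Distinct marks differ by at least 1. For each mark $m$, we create a window of height $\varphi+\omega m$. Nine copies of each row go into these windows, in a way chosen later. Before each such window, we place $16B^2$ tail jobs together with some short jobs, as in the following claim.

**Claim 1.** *Suppose that the room is $D\in[N/2,N]$, and let $\omega\le\eta\le1$. Then $\lfloor\eta D\rfloor$ short jobs and $16B^2$ tail jobs can be placed so that the short jobs have total weight exactly $\eta$.*

*Proof.* Let $\nu=\lfloor\eta D\rfloor$, which is positive for large $N$, and let $D'=\lceil\nu/\eta\rceil$. Then
$$0\le D-D'<1/\eta\le16B^2,\qquad\frac{\nu}{D'}\le\eta<\frac{\nu}{D'-1}.$$
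Place $D-D'$ tail jobs, and then the $\nu$ short jobs. Move one further tail job from the end of this run towards its beginning. It passes each short job as a pin, with $\theta$ going from 0 to 1. The total weight grows continuously from $\nu/D'$ to $\nu/(D'-1)$, and we stop when it equals $\eta$. The unused tail jobs go at the end. ∎

**Third part: the checks.** Place a short job with two pins. Then, for each row, place a window containing only its tenth copy, followed by another short job with two pins. In the last window, place tail jobs until the room is $g$. We will choose $g=O(k)$ below.

Apart from the last window, the second and third parts contain $O(k+B^4)=o(1)\cdot N$ long jobs. So the room there stays in $[N/2,N]$, as Claim 1 requires, and it exceeds $g$. Number the tail jobs from left to right. Properties (L1) and (L3) now hold.

Provisionally set $\theta_i=\frac12$ in the third part, so that $y_i=1/(D_i-1)$ there. This fixes $\varphi$, all $\varphi_v$, and the provisional height $\varphi+\psi_r$ of the tenth copy of each row $r$. None of these numbers depends on $g$ or on the assignment of copies to marks. The ruler has total weight $\frac1{16}+o(1)$, and the third part has total weight $o(1)$. Hence
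$$\varphi_0=\tfrac{15}{16}+o(1),\qquad\psi_r=\tfrac1{16}+o(1).$$
The *excess* $X_r$ of row $r$ is the sum, over its ten copies, of the height of the copy minus $\varphi$.

**Claim 2.** *The excesses can simultaneously be given any values in $I=[9.1/16,\ 9.9/16]$, without changing $\varphi$ or any $\varphi_v$.*

*Proof.* For a desired value $X_r$, expand in base $B$:
$$\frac{X_r-\psi_r}{\omega}=Z+\sum_{s=1}^8t_sB^{-s}+\varepsilon,\qquad Z\in\mathbb Z,\quad0\le\varepsilon<B^{-8}.$$
Put eight copies at the fine marks $m(s,t_s)$. These marks sum to $Z'+\sum_st_sB^{-s}$, for an integer $Z'=8B^2+O(B)$. Since
$$Z-Z'=B^2\big(16X_r-9+o(1)\big),$$
the integer $Z-Z'$ is a coarse mark. Put the ninth copy there.

It remains to raise the tenth copy by $\omega\varepsilon<1/(16N^2)$. Do this for all rows, keeping the heights of the windows before and after the checks fixed. Each weight in the third part then changes by less than $1/(16N^2)$. By varying $\theta_i$, the weight can take any value in $(1/D_i,\ 1/(D_i-2))$. Both ends of this interval are more than $1/N^2$ away from $1/(D_i-1)$, so the change is possible. ∎

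**Choosing the excesses.** We want $\mu$ to equal $\varphi_v$ at the end of each block $J_v$.

For $v=0$, this means $\sum_{j\in J_0}(e_j-\varphi_0)=g\varphi_0$. The padding jobs contribute a fixed amount $\Gamma\ge0$ to this sum, and $\Gamma=O(k)$ by (8). Give the 20 rows $x_0=0$ a common excess $X$. The condition becomes
$$\Gamma+200(\varphi-\varphi_0)+20X=g\varphi_0.$$
As $X$ ranges over $I$, the left side covers an interval of positive numbers of length $1>\varphi_0$. So there is a solution with $X\in I$ and a positive integer $g=O(k)$. Fix it.

For $v\ge1$, let $H_v=g+|J_0|+1+51(v-1)$. This is $g$ plus the number of long jobs before $J_v$. If $\mu=\varphi_{v-1}$ at $f_{v-1}$, then the condition for $J_v$ is $\sum_{j\in J_v}(e_j-\varphi_v)=H_v(\varphi_v-\varphi_{v-1})$. For $v=zk+i$, it reads
$$\sum_{r\text{ containing }x_v}X_r=\frac{H_v}{N-i}-50(\varphi-\varphi_v).\tag{9}$$
The right side is $3+o(1)$, because $H_v=3N+O(k)$. For fixed $i$, it is an affine function of $z$, by (8).

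Give every main row the excess $0.6=9.6/16$. Fix $i$, and let $T_z$ be the right side of (9) minus $1.8$. Then $T_z=1.2+o(1)$, and since $T_z$ is affine in $z$,
$$T_0+T_3=T_1+T_2.$$
Give the tie between $z\in\{0,3\}$ and $z'\in\{1,2\}$ the excess
$$\frac{T_z+T_{z'}}2-\frac{T_0+T_3}4=0.6+o(1)\in I.$$
The two ties containing $x^z_i$ then have excesses summing to $T_z$, for each of the four values of $z$. So (9) holds exactly. Claim 2 realizes all these excesses.

**Verifying (L2).** By induction, $\mu=\varphi_v$ at the end of $J_v$. The separator $f_v$ has height $\varphi_v$, so it leaves $\mu$ unchanged.

Every job of $J_v$ has height at least $\varphi_v$, and the last one has a larger height. Since $\mu$ ends at $\varphi_v$, we have $\mu_{j-1}<\varphi_v\le e_j$ for each $j\in J_v$. Hence $\mu_j>\mu_{j-1}$. In the tail, the heights are nondecreasing and exceed $\varphi_{4k}$. So $\mu_{j-1}<\mu_j<e_j$ there, again by induction.

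Finally, $g+L=4N$. The first and third parts have $O(k)$ short jobs, and by Claim 1 the ruler has at most $N$. Fixing $C_*$ completes the proof. ∎

*Proof of Theorem 1.* Lemmas 2, 4 and 3, applied in this order, give an instance with $O(\ell)$ jobs and both properties.

The weights, heights, processing times and $K$ have polynomially bounded absolute values. Their denominators divide a polynomially bounded multiple of $\operatorname{lcm}(1,\dots,\kappa)=2^{O(\ell)}$. So these numbers, and hence the rates, have $O(\ell)$ bits. Evaluating (3) at $\Delta=0$ and $\delta=0$ gives the explicit formula
$$K=\sum_{i=1}^h\tau_i+\sum_{j=1}^Lc_j-\sum_{i=1}^hy_i\sum_{l\ge i}\bar a_l.$$

The construction has a constant number of stages. Each stage consists of counting, sorting, prefix sums, or a constant number of arithmetic operations and roundings per row or job. In particular, the stopping point in Claim 1 is found by one division and one rounding, independently for each mark. Only polynomially bounded numbers are rounded, so binary search does this with $O(\log\ell)$ comparisons. The total is $O(\ell\log\ell)$ operations. Iterated addition, iterated multiplication and division are computable in logarithmic space [2, 8]. Hence so is each stage, and so is their composition. ∎

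*Proof of Corollary 1.* If $Q$ is nonempty, then $K$ is the optimal value. This gives (a).

For (b), combine the primal constraints, the dual constraints and the equality of the two objectives into one system of size $O(\ell)$. Solve the corresponding scheduling instance and sort the completion times. If their sum is $K$, read off an optimal solution of the linear program. Otherwise the program has no optimum. A second call, on the primal constraints alone, then tells whether it is infeasible or unbounded.

For (c), the problem is in P by [11]. Solvability of linear inequalities is P-hard under logspace reductions [7], and Theorem 1 transfers this hardness. ∎

## 6 Discussion and open questions

Temperatures leave the optimal completion order unchanged, but they make the optimal timing as hard as an arbitrary linear program. This is the sense in which the linear program of [11] is necessary. The term "combinatorial algorithm" has no formal definition, and we prove no unconditional lower bound. We prove that any exact algorithm for $Q1^{sum}$ solves all linear programs after an explicit preprocessing step with nearly linearly many arithmetic operations. The same holds when the number of machines is part of the input, since one machine is a special case.

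The construction leaves several questions.

- Our ratio $\beta/|\alpha|=\kappa-1$ grows linearly with $\ell$. Is there a nearly linear algorithm when this ratio is fixed?
- Does the theorem hold with processing times of $O(\log\ell)$ bits?
- Does it hold for each fixed number of machines greater than one?
- The reduction needs an exact optimum. How quickly can a schedule within a factor $1+\varepsilon$ be found?
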